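# Staggered Harvest-Then-Transmit Achieves the Capacity of Half-Duplex MIMO Wireless Powered Networks Within a Worst-Case Power Factor of Θ(log K)

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far harvest-then-transmit operation can be from the Shannon capacity of a multiple-input multiple-output (MIMO) wireless powered communication network (WPCN). The network has $K$ half-duplex users, fixed known channels, linear energy harvesting from a power beacon only, and a base station that cancels the energy signal. Each user may choose its own frame offset, but it must charge in one interval per frame and spend that energy before it charges again. We prove that such staggered frames, with time sharing, achieve the entire capacity region once the beacon power is raised by a factor $O(\log K)$, for all channels and all power levels. For the sum capacity, no time sharing is needed and the factor is $O(\min\{\log K,\log N_B,N_PN_U\})$, where $N_P$, $N_B$, and $N_U$ are the numbers of antennas at the beacon, the base station, and each user. Explicit networks with single-antenna users and growing beacon arrays show that the logarithmic order is necessary. Consequently, for $K\ge N_B$, the worst-case sum rate loss at equal power is $\ln\ln N_B+O(1)$ nats per base station antenna. If all users must start charging at the same instant, no factor independent of the power level suffices, even for two users. The constants in our bounds are large and have not been optimized.**

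***Index Terms*—Capacity region, energy beamforming, half-duplex, harvest-then-transmit, wireless powered communication networks (WPCNs).**

## I. Introduction

A user of a wireless powered communication network (WPCN) typically cannot collect energy while it sends data. The standard response is the harvest-then-transmit protocol, in which the user charges once per frame and then spends what it has collected. This rule is a design choice. A general code may switch modes at every symbol, carry information in the switching pattern, and store energy indefinitely. This paper asks how much is lost by the simple rule.

### A. Related Works and Motivations

Harvest-then-transmit was introduced for single-antenna networks in [2] and extended to multiantenna networks in [3] and [4]. In these works, all users stop energy harvesting (EH) together. Kang *et al.* [5] let each user harvest until its own time slot. Lee *et al.* [1] developed the corresponding asynchronous multiple-input multiple-output (MIMO) protocol. There, users stop harvesting at different times and transmit concurrently, while the power beacon (PB) changes its beam from phase to phase. In [1] and [5], all users still *start* harvesting together. Ju and Zhang [6] let single-antenna users harvest in every slot but their own, which is a time division instance of the frames studied here.

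These works optimize within a protocol and do not bound its distance from capacity. Information-theoretic results show that this distance can be positive, since random half-duplex switching carries information [7], [8]. Constant-gap results are known for multiple access with exogenous energy arrivals [9], but there harvesting does not compete with transmission.

The closest result on one interval per user is combinatorial. Van den Heuvel and Thomassé [10] proved that any fractional schedule of independent sets of a matroid can be rearranged so that each element occupies one arc of a circle. For single-antenna users, this controls the rank of the uplink channel. It does not control rates at finite signal-to-noise ratio (SNR), multiantenna users, or the dependence of the energy beam on the set of harvesting users. We are not aware of an earlier SNR-independent bound on the gap between harvest-then-transmit and the capacity of a MIMO WPCN.

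### B. Contributions and Organization

We keep the physical model of [1] and add one parameter per user, the offset of its frame. We measure the loss by the factor by which the PB power must grow for these *staggered* frames to match capacity. This measure remains meaningful at low SNR, where additive gaps are not. Our results are as follows.

1) With time sharing, a factor $O(\log K)$ suffices for the whole capacity region of every $K$-user network.
2) For the sum capacity, a factor $O(\log\min\{K,N_B\})$ suffices without time sharing. So does $O(N_PN_U)$, which is a constant when the PB and user arrays are fixed.
3) When the PB array may grow, the order $\log\min\{K,N_B\}$ is necessary, even with single-antenna users.
4) Without offsets, the factor is unbounded already for two users and one antenna per node.

Several ingredients adapt known ideas. The converse uses the leverage score argument for uniform sampling in [11]. The bound for fixed arrays combines operator scaling [12], contention resolution [13], and a resolvent potential in the style of [14]. The multiscale lower bound was suggested by fragmentation in storage allocation [15], and it uses the quadratic phases of [16].

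Section II defines the model. Section III proves the upper bounds, and Section IV treats the conventional frames without offsets. Section V gives the matching lower bound, and Section VI concludes.

Rates are in nats. We write $|\mathbf X|$ for a determinant, $\mathcal K=\{1,\dots,K\}$, $R(\mathcal S)=\sum_{i\in\mathcal S}R_i$, and $h_n=\sum_{k=1}^n1/k\le 1+\ln n$.

## II. System Model

The PB, the base station (BS), and each of the $K$ users have $N_P$, $N_B$, and $N_U$ antennas, respectively. The downlink channels $\mathbf G_i\in\mathbb C^{N_U\times N_P}$ and the uplink channels $\mathbf H_i\in\mathbb C^{N_B\times N_U}$ are fixed and known to all nodes. At any time, user $i$ is either harvesting or transmitting. If it harvests while the PB uses the covariance matrix $\mathbf Q$, it collects the power $E_i(\mathbf Q)\triangleq\eta_i\operatorname{tr}(\mathbf G_i\mathbf Q\mathbf G_i^H)$, and its input $\mathbf x_i$ is zero. As in [1], users receive neither energy nor information from each other, and the BS cancels the energy signal. The BS thus observes

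$$\mathbf r(t)=\sum_{i=1}^K\mathbf H_i\mathbf x_i(t)+\mathbf z(t),\qquad \mathbf z(t)\sim\mathcal{CN}(\mathbf 0,\mathbf I).\tag{1}$$

We multiply both the peak budget $P_P$ and the average budget $P_A$ of the PB by a parameter $\lambda$.

In a general code of length $n$, each user maps its own independent message to a sequence of modes and inputs. The PB uses a sequence that does not depend on the messages and satisfies

$$\operatorname{tr}\mathbf Q(t)\le\lambda P_P,\qquad \frac1n\sum_{t=1}^n\operatorname{tr}\mathbf Q(t)\le\lambda P_A.\tag{2}$$

Batteries are unlimited and initially empty. For every message and every $t$, we require

$$\sum_{u\le t}\|\mathbf x_i(u)\|^2\le\sum_{u\le t}\mathbb 1\{i\text{ harvests at }u\}E_i(\mathbf Q(u)).\tag{3}$$

Let $\mathcal C(\lambda)$ be the capacity region and $C_\Sigma(\lambda)$ the sum capacity.

A *staggered frame* is a schedule of period 1. User $i$ harvests during one arc $\mathcal I_i$ of the circle $\mathbb R/\mathbb Z$. The PB covariance $\mathbf Q(t)$ and the user covariances $\mathbf S_i(t)$ are piecewise constant. They satisfy the continuous-time form of (2), $\mathbf S_i(t)=\mathbf 0$ on $\mathcal I_i$, and

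$$\int_0^1\operatorname{tr}\mathbf S_i(t)\,dt\le\int_{\mathcal I_i}E_i(\mathbf Q(t))\,dt.\tag{4}$$

Every transmission period is therefore paid for by the harvesting interval just before it. After one start-up frame, Gaussian codebooks achieve [18] all nonnegative rates with

$$R(\mathcal S)\le F(\mathcal S)\triangleq\int_0^1\ln\Big|\mathbf I+\sum_{i\in\mathcal S}\mathbf H_i\mathbf S_i(t)\mathbf H_i^H\Big|dt,\qquad\forall\mathcal S\subseteq\mathcal K.\tag{5}$$

Let $\mathcal R(\lambda)\subseteq\mathcal C(\lambda)$ be the closed convex hull of these rates over all staggered frames, and let $R_\Sigma(\lambda)$ be the supremum of $F(\mathcal K)$. The convex hull corresponds to time sharing between long runs of different frames, with no energy carried between runs. The protocol of [1] is the *aligned* case $\mathcal I_i=[0,\tau_i)$. We study the power penalties

$$\lambda_{\rm reg}\triangleq\inf\{\lambda\ge1:\mathcal C(1)\subseteq\mathcal R(\lambda)\},\qquad \lambda_{\rm sum}\triangleq\inf\{\lambda\ge1:C_\Sigma(1)\le R_\Sigma(\lambda)\}.\tag{6}$$

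Clearly, $\lambda_{\rm sum}\le\lambda_{\rm reg}$.

We use three standard facts about matrices $\mathbf A,\mathbf A_i\succeq\mathbf 0$ of size $N_B$.

- The set function $\ln|\mathbf I+\sum_{i\in\mathcal S}\mathbf A_i|$ is nondecreasing and submodular. Hence (5) is a polymatroid, whose dominant vertices are given by successive decoding [17].
- The function $\ln|\mathbf I+\sum_ie^{u_i}\mathbf A_i|$ is convex and nondecreasing in $(u_i)$. Indeed, by the Cauchy–Binet formula, the determinant is a polynomial in the $e^{u_i}$ with nonnegative coefficients.
- The quantity $d(\mathbf A)\triangleq\operatorname{tr}((\mathbf I+\mathbf A)^{-1}\mathbf A)\le N_B$ is nondecreasing in $\mathbf A$, and for $c\ge1$,

$$d(\mathbf A)\ln c\le\ln|\mathbf I+c\mathbf A|-\ln|\mathbf I+\mathbf A|\le N_B\ln c.\tag{7}$$

## III. Power Penalty of Staggered WPCN

*Theorem 1:* For every network of Section II,

- (a) $\lambda_{\rm reg}\le96e\,h_K$;
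- (b) $\lambda_{\rm sum}\le192e\,h_{8N_B}$;
- (c) $\lambda_{\rm sum}\le10240e\,N_PN_U$.

We first replace an arbitrary code by a distribution of harvesting sets and beams. We then round this distribution to one interval per user.

### A. Outer Bound on the Capacity Region

Revealing all modes to the BS could cost $K\ln2$ nats, which no bounded power factor can repay. The following lemma reveals only the modes of users that a random half of the network does not already dominate.

*Lemma 1:* Let $(R_i)\in\mathcal C(1)$ and $\epsilon>0$. There exist $\alpha\in[0,\min\{1,P_A/P_P\}]$, a finitely valued random pair $(\mathcal T_0,\mathbf Q)$ with $\mathcal T_0\subseteq\mathcal K$ and $\operatorname{tr}\mathbf Q=P_P$, and matrices $\boldsymbol\Sigma_i\succeq\mathbf 0$ such that

$$\operatorname{tr}\boldsymbol\Sigma_i\le\alpha\bar E_i,\qquad \bar E_i\triangleq\mathbb E[\mathbb 1\{i\in\mathcal T_0\}E_i(\mathbf Q)],\tag{8}$$

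and the following holds. Put $\mathbf A_i=\mathbf H_i\boldsymbol\Sigma_i\mathbf H_i^H$, $f_c(\mathcal S)=\ln|\mathbf I+4ec\sum_{i\in\mathcal S}\mathbf A_i|$, and $f=f_1$. Let $\mathcal V$ be a uniformly random subset of $\mathcal K$, independent of $(\mathcal T_0,\mathbf Q)$. For any $\mathcal S\subseteq\mathcal K$, define

$$\mathbf M=\sum_{i\in\mathcal V\cap\mathcal S}\mathbf A_i,\quad \mathcal D=\{i\in\mathcal S\setminus\mathcal V:\operatorname{tr}((\mathbf I+\mathbf M)^{-1}\mathbf A_i)>1\},\quad \mathcal B=(\mathcal V\cap\mathcal S)\cup(\mathcal D\setminus\mathcal T_0).\tag{9}$$

Then

$$R(\mathcal S)-\epsilon\le(1-\alpha)f(\mathcal S)+\alpha\,\mathbb Ef(\mathcal B),\tag{10}$$

$$\mathbb E|\mathcal D|\le2\,\mathbb Ed(\mathbf M)\le2N_B.\tag{11}$$

*Proof:* See Appendix A.

Here $\alpha$ is the fraction of time during which the PB is on, and $\mathcal T_0$ is the harvesting set during that time. For the rest of this section, we fix the objects of Lemma 1. Users with $\bar E_i=0$ have $\mathbf A_i=\mathbf 0$ and are discarded.

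### B. From Harvesting Patterns to Frames

A *pattern* consists of intervals $\mathcal I_i\subseteq[0,1)$, possibly empty, and a piecewise constant $\mathbf Q(t)$ with $\operatorname{tr}\mathbf Q(t)\le P_P$. Its harvesting set is $\mathcal O(t)=\{i:t\in\mathcal I_i\}$, and the *yield* of user $i$ is $Y_i=\int_{\mathcal I_i}E_i(\mathbf Q(t))dt$. The next lemma shows that only the geometric mean of each yield matters.

*Lemma 2:* Suppose that a random pattern satisfies $\mathbb E\ln(\bar E_i/Y_i)\le\ln\mu$ for all $i$. Let $c\ge1$, $\lambda=8ec\mu$, and

$$\bar F(\mathcal S)=(1-\alpha)f_c(\mathcal S)+\alpha\,\mathbb E\int_0^1f_c(\mathcal S\setminus\mathcal O(t))\,dt.\tag{12}$$

Then $R_\Sigma(\lambda)\ge\bar F(\mathcal K)$. Moreover, $\mathcal R(\lambda)$ contains every nonnegative rate tuple whose sum over each $\mathcal S$ is at most $\bar F(\mathcal S)$.

*Proof:* Compress two independent copies of the pattern into $[0,\alpha/2)$ and $[\alpha/2,\alpha)$. Multiply their PB covariances by $\lambda$, and turn the PB off on $[\alpha,1)$. Both PB constraints hold. Each user harvests only in the copy that gives it the larger yield.

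Let $\xi_i$ and $\xi_i'$ be the values of $\mu Y_i/\bar E_i$ in the two copies. By (8), user $i$ collects at least $4ec\max\{\xi_i,\xi_i'\}\operatorname{tr}\boldsymbol\Sigma_i$. It can thus use the covariance $4ec\max\{\xi_i,\xi_i'\}\boldsymbol\Sigma_i$ whenever it is not harvesting.

At relative time $t$ of the first copy, the integrand of (5) is at least

$$\ln\Big|\mathbf I+4ec\sum_{i\in\mathcal S\setminus\mathcal O(t)}\xi_i'\mathbf A_i\Big|.$$

The $\xi_i'$ are independent of $\mathcal O(t)$, and $\mathbb E\ln\xi_i'\ge0$. By Jensen's inequality in the variables $\ln\xi_i'$, the conditional mean of this expression given $\mathcal O(t)$ is at least $f_c(\mathcal S\setminus\mathcal O(t))$. The same argument applies to the second copy and to $[\alpha,1)$. Hence $\mathbb EF(\mathcal S)\ge\bar F(\mathcal S)$ for every $\mathcal S$.

This proves the first claim. For each decoding order, the vertex of the polymatroid of $\mathbb EF$ is the mean of the corresponding vertices for $F$. All these mean vertices lie in $\mathcal R(\lambda)$, which proves the second claim. ∎

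### C. Harmonic Time Durations

A user may obtain its energy from frequent weak beams or from rare strong ones. Slots with lengths proportional to $1,1/2,\dots,1/n$, supplemented by one short reserved slot per user, serve all these cases at once.

*Lemma 3:* Let $(\mathcal T,\mathbf Q)$ be a finitely valued random pair with $\operatorname{tr}\mathbf Q=P_P$, and put $y_i=\mathbb 1\{i\in\mathcal T\}E_i(\mathbf Q)$. Let $\mathcal N$ be a set of at most $n$ users with $\mathbb Ey_i>0$. There is a random pattern in which only users in $\mathcal N$ harvest, and for all $i\in\mathcal N$ and all $\mathcal S$,

$$\mathbb E\Big[\frac{\mathbb Ey_i}{Y_i}\Big]\le6h_n,\qquad \mathbb E\int_0^1f(\mathcal S\setminus\mathcal O(t))\,dt\ge\mathbb Ef(\mathcal S\setminus\mathcal T).\tag{13}$$

*Proof:* See Appendix B.

*Proof of Theorem 1(a):* Apply Lemma 3 to all users, with $\mathcal T=\mathcal T_0\setminus\mathcal V$ and $n=K$. Then $\mathbb Ey_i=\bar E_i/2$, so Lemma 2 applies with $\mu=12h_K$ and $c=1$. For every $\mathcal S$, the set $\mathcal B$ in (9) is contained in $\mathcal S\setminus\mathcal T$. Thus (10) and (13) give $\bar F(\mathcal S)\ge R(\mathcal S)-\epsilon$. It follows that the tuple with entries $\max\{R_i-\epsilon,0\}$ lies in $\mathcal R(96e\,h_K)$. Letting $\epsilon\to0$ completes the proof. ∎

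*Proof of Theorem 1(b):* Take $\mathcal S=\mathcal K$ in (9) and put $\mathcal T=\mathcal K\setminus\mathcal B$. Since $\mathcal T\supseteq\mathcal T_0\setminus\mathcal V$, we have $\mathbb Ey_i\ge\bar E_i/2$. Also, $\Pr(i\in\mathcal T)\ge1/2-\Pr(i\in\mathcal D)$. By (11), the set $\mathcal N=\{i:\Pr(i\in\mathcal T)<1/4\}$ therefore has at most $8N_B$ members.

In the first half of $[0,1)$, use the pattern of Lemma 3 for $\mathcal N$ with $n=8N_B$. This gives $\mathbb E[\bar E_i/Y_i]\le24h_{8N_B}$ for $i\in\mathcal N$.

Divide the second half into slots of lengths $2^{-k-1}$, $k\ge1$, and let the PB send $\mathbb E\mathbf Q$ throughout. Draw an independent copy $\mathcal T_k$ of $\mathcal T$ for each slot. A user $i\notin\mathcal N$ harvests in the first slot with $i\in\mathcal T_k$. The index of this slot has mean at most 4, and $E_i(\mathbb E\mathbf Q)\ge\bar E_i$. Hence $\mathbb E\ln(\bar E_i/Y_i)\le\ln32\le\ln(24h_{8N_B})$.

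In both halves, the expected time average of $f(\mathcal K\setminus\mathcal O(t))$ is at least $\mathbb Ef(\mathcal B)$. Lemma 2 with $\mu=24h_{8N_B}$ and $c=1$, together with (10), proves the claim. ∎

### D. Fixed Beacon and User Arrays

An isotropic energy signal loses at most a factor $N_P$ and removes the need to match intervals with beams. It remains to place intervals of very different lengths without weakening the uplink. The following lemma is an approximate determinant counterpart of the arc theorem in [10]. For a block matrix $\mathbf C$, let $\mathbf C_{\mathcal O}$ denote the principal submatrix formed by the blocks in $\mathcal O$, with $|\mathbf C_\emptyset|=1$.

*Lemma 4:* Let $\mathbf 0\prec\mathbf C\preceq\mathbf I$ have $m\times m$ blocks indexed by a finite set $\mathcal D$. Let $\mathcal T\subseteq\mathcal D$ be random, with $q_i=\Pr(i\in\mathcal T)>0$. There are random intervals $\mathcal I_i\subseteq[0,1)$, each of length at least $q_i/(64m)$ with probability at least $1/2$ and empty otherwise, such that for every $t$,

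$$\mathbb E\ln|\mathbf C_{\mathcal O(t)}|\ge\mathbb E\ln|\mathbf C_{\mathcal T}|-|\mathcal D|/10.\tag{14}$$

*Proof:* See Appendix C.

*Proof of Theorem 1(c):* Take $\mathcal S=\mathcal K$ in (9) and condition on $\mathcal V$. Let $\mathbf F$ have the block columns $\sqrt{4e}\,(\mathbf I+4e\mathbf M)^{-1/2}\mathbf H_i\boldsymbol\Sigma_i^{1/2}$, $i\in\mathcal D$, and put $\mathbf C=(\mathbf I+\mathbf F^H\mathbf F)^{-1}$. Jacobi's identity for complementary minors gives

$$f(\mathcal V\cup(\mathcal D\setminus\mathcal O))=f(\mathcal V\cup\mathcal D)+\ln|\mathbf C_{\mathcal O}|,\qquad\mathcal O\subseteq\mathcal D.\tag{15}$$

Apply Lemma 4 with $m=N_U$, $\mathcal T=\mathcal T_0\cap\mathcal D$, and $q_i=\Pr(i\in\mathcal T_0)$. Offer the resulting intervals to the users in $\mathcal D$, nothing to those in $\mathcal V$, and all of $[0,1)$ to the remaining users. Let the PB send $(P_P/N_P)\mathbf I$.

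If all offers are taken, the transmitting set $\mathcal A(t)$ always contains $\mathcal V$. Averaging over $\mathcal V$ and using (7), (14), (15), and (11), we obtain

$$\mathbb Ef_{5/4}(\mathcal A(t))\ge\mathbb Ef(\mathcal B)-\frac{\mathbb E|\mathcal D|}{10}+\ln\frac54\cdot\mathbb Ed(\mathbf M)\ge\mathbb Ef(\mathcal B).\tag{16}$$

With probability at least $1/4$, user $i$ is offered an interval of length at least $q_i/(64N_U)$. Since $\bar E_i\le q_i\eta_iP_P\|\mathbf G_i\|_F^2$, such an interval yields at least $\bar E_i/(64N_PN_U)$.

Now run independent copies of this construction in slots of lengths $2^{-k}$, $k\ge1$, and let each user take only its first nonempty offer. Declined offers enlarge the transmitting set, so (16) remains valid. The index of the first offer has mean at most 4. Lemma 2 thus applies with $\mu=2^4\cdot64N_PN_U$ and $c=5/4$, and (10) proves the claim. ∎

## IV. Conventional WPCN

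The aligned frames of [1] include the synchronous protocol of [4] and the time division protocol of [5]. No analogue of Theorem 1 holds for them, whichever user order is chosen.

*Proposition 1:* Let $K=2$, $N_P=N_B=N_U=1$, $\mathbf G_i=\mathbf H_i=\eta_i=1$, and $P_A=P_P=\gamma$. Then $R_\Sigma(1)\ge\ln(1+\gamma)$. For every fixed $\lambda$, the best aligned sum rate $R_{\rm al}(\lambda)$ satisfies $\ln\gamma-R_{\rm al}(\lambda)\to\infty$ as $\gamma\to\infty$.

*Proof:* The arcs $[0,1/2)$ and $[1/2,1)$ achieve $\ln(1+\gamma)$. For an aligned frame, put $\Gamma=\lambda\gamma$ and assume $\tau_1\le\tau_2$ by symmetry. The energy spent is at most $\Gamma\tau_1$ on $[\tau_1,\tau_2)$ and at most $2\Gamma\tau_2$ on $[\tau_2,1)$. By concavity and the bound $t\ln(1+a/t)\le t\ln(1+a)+1/e$ for $0<t\le1$, the sum rate $R$ satisfies

$$\ln\Gamma-R+1\ge\tau_1\ln\Gamma-(\tau_2-\tau_1)\ln(\tau_1+1/\Gamma)-(1-\tau_2)\ln(2\tau_2+1/\Gamma).$$

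For $\Gamma\ge1$, each of the three terms on the right is at least $-\ln3$. Suppose that their sum stays bounded along a sequence $\Gamma\to\infty$. The first term forces $\tau_1\to0$, and the second then forces $\tau_2\to0$. The third term then diverges, which is a contradiction. ∎

## V. Worst-Case Networks

We now show that the logarithm in Theorem 1 is necessary. In the networks below, different users should harvest for very different fractions of time, and each of them needs energy from many beams.

*Theorem 2:* There are absolute constants $c_0>0$ and $m_0$ with the following property. If $m=\min\{K,N_B\}\ge m_0$, then some network with $N_U=1$, $N_P\le m^{1/10}$, and $P_A=P_P$ satisfies

$$C_\Sigma(1)-R_\Sigma(\lambda)\ge(m-\sqrt m)\ln\frac{c_0\ln m}{\lambda}\qquad\text{for all }1\le\lambda\le c_0\ln m.\tag{17}$$

*Proof:* See Appendix D.

The proof gives $c_0=10^{-4}$ and uses very large uplink gains, so Theorem 2 is an asymptotic worst-case statement. Its uplink channels are orthogonal, and the loss comes entirely from energy beamforming. The theorem also shows that the dependence on $N_P$ in Theorem 1(c) cannot be removed.

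*Corollary 1:* Take suprema over all channels, efficiencies, power budgets, $N_P$, and $N_U$.

- (a) For given $K$ and $N_B$, $\sup\lambda_{\rm sum}=\Theta(\log(1+\min\{K,N_B\}))$.
- (b) For given $K$ and unrestricted $N_B$, $\sup\lambda_{\rm reg}=\Theta(\log(1+K))$.
- (c) For $K\ge N_B\to\infty$, $\sup\,[C_\Sigma(1)-R_\Sigma(1)]=N_B(\ln\ln N_B+O(1))$.

*Proof:* Parts (a) and (b) follow from Theorems 1 and 2 and from $\lambda_{\rm sum}\le\lambda_{\rm reg}$. For (c), dividing all covariances by $\lambda\ge1$ and using (7) gives $R_\Sigma(\lambda)\le R_\Sigma(1)+N_B\ln\lambda$. Theorem 1(b) then gives the upper bound, and (17) with $\lambda=1$ gives the lower bound. ∎

## VI. Conclusion

We have compared harvest-then-transmit with all codes for a half-duplex MIMO WPCN with fixed channels and linear EH. Aligned frames can require an unbounded increase of the PB power. One frame offset per user reduces the worst case to $\Theta(\log K)$, and to a constant for the sum rate when the PB and user arrays are fixed.

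The constants are too large for link budget design, and the proofs do not provide an efficient algorithm for finding the frames. It remains open whether a constant factor holds for the whole capacity region with fixed PB and user arrays. The exact dependence of $\lambda_{\rm sum}$ on these arrays, which lies between the orders $\log N_P$ and $N_PN_U$, is also open.

## Appendix A
## Proof of Lemma 1

Take a sufficiently long reliable code with rates close to $(R_i)$, and let $U$ be a uniform time index. Let $\mathbf x_i$, $\mathcal T'$, and $\mathbf Q'$ be the inputs, the harvesting set, and the PB covariance at time $U$. Given $U$, the mode–input pairs of different users are independent. Put $\boldsymbol\Sigma_i=\mathbb E[\mathbf x_i\mathbf x_i^H]$. By (3) and Fano's inequality [18], for all $i$ and $\mathcal S$,

$$\operatorname{tr}\boldsymbol\Sigma_i\le\mathbb E[\mathbb 1\{i\in\mathcal T'\}E_i(\mathbf Q')],\qquad R(\mathcal S)-\epsilon\le I(\mathbf x_{\mathcal S};\mathbf r_{\mathcal S}|U),\tag{18}$$

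where $\mathbf r_{\mathcal S}=\sum_{i\in\mathcal S}\mathbf H_i\mathbf x_i+\mathbf z$.

Draw $\mathcal V$ independently of everything else. For $i\in\mathcal S\setminus\mathcal V$, define

$$\beta_i=\operatorname{tr}((\mathbf I+\mathbf M)^{-1}\mathbf A_i),\qquad\kappa_i=\operatorname{tr}((\mathbf I+\mathbf M+\mathbf A_i)^{-1}\mathbf A_i).$$

If $b_k$ are the eigenvalues of $(\mathbf I+\mathbf M)^{-1}\mathbf A_i$, then $\kappa_i=\sum_kb_k/(1+b_k)\ge\beta_i/(1+\beta_i)$. Hence $\kappa_i>1/2$ for $i\in\mathcal D$, and $\beta_i\le2\kappa_i$ otherwise. For each $i$, the bijection $\mathcal V\mapsto\mathcal V\cup\{i\}$ turns $\kappa_i$ into $\operatorname{tr}((\mathbf I+\mathbf M)^{-1}\mathbf A_i)$. Therefore,

$$\mathbb E\sum_{i\in\mathcal S\setminus\mathcal V}\kappa_i=\mathbb Ed(\mathbf M),\tag{19}$$

which proves (11).

Let $\mathcal B'=(\mathcal V\cap\mathcal S)\cup(\mathcal D\setminus\mathcal T')$, $W=(U,\mathcal V,\mathcal B')$, and $\mathbf N=\sum_{i\in\mathcal B'}\mathbf A_i\succeq\mathbf M$. Given $(U,\mathcal V)$, the set $\mathcal B'$ reveals exactly the modes of the users in $\mathcal D$. Thus it has entropy at most $|\mathcal D|\ln2$, and the inputs remain independent given $W$. Put $\tilde{\mathbf A}_i=\mathbf H_i\operatorname{Cov}(\mathbf x_i|W)\mathbf H_i^H$. The Gaussian entropy bound gives

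$$I(\mathbf x_{\mathcal S};\mathbf r_{\mathcal S}|U)\le\mathbb E\Big[|\mathcal D|\ln2+\ln\Big|\mathbf I+\sum_{i\in\mathcal S}\tilde{\mathbf A}_i\Big|\Big].\tag{20}$$

By concavity, the last logarithm is at most

$$\ln|\mathbf I+\mathbf N|-d(\mathbf N)+\sum_{i\in\mathcal S}\operatorname{tr}((\mathbf I+\mathbf N)^{-1}\tilde{\mathbf A}_i).\tag{21}$$

For $i\notin\mathcal D$, bound $(\mathbf I+\mathbf N)^{-1}$ by $(\mathbf I+\mathbf M)^{-1}$. For $i\in\mathcal D$, either $\tilde{\mathbf A}_i=\mathbf 0$ or $i\in\mathcal B'$, so we may bound it by $(\mathbf I+\mathbf M+\mathbf A_i)^{-1}$. These bounds depend only on $\mathcal V$, and $\mathbb E[\tilde{\mathbf A}_i|\mathcal V]\preceq\mathbf A_i$. Given $\mathcal V$, the mean of the sum in (21), plus $|\mathcal D|\ln2$, is therefore at most

$$d(\mathbf M)+\sum_{i\in\mathcal S\setminus(\mathcal V\cup\mathcal D)}\beta_i+\sum_{i\in\mathcal D}(\kappa_i+\ln2)\le d(\mathbf M)+\ln(4e)\sum_{i\in\mathcal S\setminus\mathcal V}\kappa_i.$$

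Using (19), $d(\mathbf M)\le d(\mathbf N)$, and (7), we obtain

$$R(\mathcal S)-\epsilon\le\mathbb E\big[\ln|\mathbf I+\mathbf N|+\ln(4e)\,d(\mathbf N)\big]\le\mathbb Ef(\mathcal B').\tag{22}$$

Finally, put $\alpha=\mathbb E\operatorname{tr}\mathbf Q'/P_P$. If $\alpha=0$, all $\boldsymbol\Sigma_i$ vanish and the lemma is trivial. Otherwise, let $(\mathcal T_0,\mathbf Q)$ have the law of $(\mathcal T',P_P\mathbf Q'/\operatorname{tr}\mathbf Q')$ under the probability measure with density $\operatorname{tr}\mathbf Q'/(\alpha P_P)$. Then (18) gives (8). Since $f(\mathcal S)\ge f(\mathcal B')$ and $\operatorname{tr}\mathbf Q'\le P_P$,

$$\mathbb E[f(\mathcal S)-f(\mathcal B')]\ge\alpha\,\mathbb E[f(\mathcal S)-f(\mathcal B)].$$

Together with (22), this proves (10). ∎

## Appendix B
## Proof of Lemma 3

Divide $[0,1/2)$ into slots of lengths $1/(2kh_n)$, $k=1,\dots,n$. For slot $k$, draw an independent copy $(\mathcal T_k,\mathbf Q_k)$ of $(\mathcal T,\mathbf Q)$. The PB sends $\mathbf Q_k$, and the slot is offered to the users in $\mathcal T_k\cap\mathcal N$.

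In $[1/2,1)$, reserve disjoint slots of lengths $\delta_i/2$ for $i\in\mathcal N$, where $\delta_i=\min\{\Pr(i\in\mathcal T),1/n\}$. Let $\mathcal F_i\subseteq\{i\in\mathcal T\}$ be an event of probability $\delta_i$ on which $y_i$ takes its largest values, with ties split by auxiliary randomization. In the slot reserved for user $i$, the PB sends $\mathbb E[\mathbf Q|\mathcal F_i]$. Each user harvests only in the slot, offered or reserved, with the largest yield.

*Uplink:* In slot $k$ of the first half, $\mathcal O(t)\subseteq\mathcal T_k$. In the second half, the integral of $f(\mathcal S)-f(\mathcal S\setminus\mathcal O(t))$ is at most

$$\sum_{i\in\mathcal N}\frac{\delta_i}2[f(\mathcal S)-f(\mathcal S\setminus\{i\})]\le\frac12\mathbb E\sum_{i\in\mathcal T}[f(\mathcal S)-f(\mathcal S\setminus\{i\})]\le\frac12\mathbb E[f(\mathcal S)-f(\mathcal S\setminus\mathcal T)].$$

The last step uses submodularity. This proves the second inequality in (13).

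*Yields:* Fix $i$, and put $X=y_i/\mathbb Ey_i$ and $a=\mathbb E[X\mathbb 1_{\mathcal F_i}]\in(0,1]$. Outside $\mathcal F_i$, we have $X\le na$. Indeed, either $\delta_i=1/n$ and $na$ is the mean of $X$ on $\mathcal F_i$, or $X$ vanishes outside $\mathcal F_i$. Let $X_k$ be the copy of $X$ in slot $k$. Then

$$Y_i\ge\frac{\mathbb Ey_i}{2h_n}\,\Xi,\qquad\Xi\triangleq\max\Big\{a,\max_{k\le n}\frac{X_k}k\Big\}.$$

For $\theta\ge a$,

$$\sum_{k=1}^n\Pr(X>\theta k)\ge\mathbb E\min\{X/\theta,n\}-1\ge\frac{1-a}\theta-1.$$

By independence, $\Pr(\Xi\le\theta)\le e^{1-(1-a)/\theta}$. Since $\Xi\ge a$,

$$\mathbb E[1/\Xi]\le\int_0^{1/a}\min\{1,e^{1-(1-a)s}\}\,ds\le\min\Big\{\frac1a,\frac2{1-a}\Big\}\le3.$$

This proves the first inequality in (13). ∎

## Appendix C
## Proof of Lemma 4

Put $\pi_i=q_i/2$ and $\ell=-\mathbb E\ln|\mathbf C_{\mathcal T}|\ge0$.

*Scaling:* Over block diagonal matrices $\mathbf Z=\operatorname{diag}(\mathbf Z_i)\succ\mathbf 0$, minimize

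$$\Phi(\mathbf Z)=\ln|\mathbf I+\mathbf L|-\sum_i\pi_i\ln|\mathbf Z_i|,\qquad\mathbf L=\mathbf Z^{1/2}\mathbf C\mathbf Z^{1/2}.$$

If $\mathbf C\succeq\delta\mathbf I$ with $\delta>0$, then $\Phi$ is at least the sum of $\ln(1+\delta z)-\pi_i\ln z$ over the eigenvalues $z$ of all blocks $\mathbf Z_i$. Since $0<\pi_i<1$, each term diverges as $z\to0$ or $z\to\infty$. Hence a minimizer exists.

Since $|\mathbf I+\mathbf L|=|\mathbf C||\mathbf C^{-1}+\mathbf Z|$, stationarity says that

$$\boldsymbol\Pi\triangleq\mathbf Z^{1/2}(\mathbf C^{-1}+\mathbf Z)^{-1}\mathbf Z^{1/2}=\mathbf L(\mathbf I+\mathbf L)^{-1}$$

has the diagonal blocks $\pi_i\mathbf I$. We have $\boldsymbol\Pi\preceq\mathbf I$ and $\boldsymbol\Pi\preceq\mathbf L\preceq\mathbf Z$. In particular, $\zeta_i\triangleq\ln|\mathbf Z_i/\pi_i|\ge0$.

For every $\mathcal T$, $|\mathbf I+\mathbf L|\ge|\mathbf L_{\mathcal T}|=|\mathbf C_{\mathcal T}|\prod_{i\in\mathcal T}|\mathbf Z_i|$. Taking expected logarithms and using $q_i=2\pi_i$ gives

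$$-\ell+\sum_i\pi_i\ln|\mathbf Z_i|\le\Phi(\mathbf Z)\le\Phi(\mathbf I)\le m|\mathcal D|\ln2.$$

Since $\pi_i\ln(1/\pi_i)\le1/e$, it follows that

$$\sum_i\pi_i\zeta_i\le\ell+m|\mathcal D|(\ln2+1/e).\tag{23}$$

Write the block columns of $\boldsymbol\Pi^{1/2}$ as $\sqrt{\pi_i}\,\mathbf U_i$. Then $\mathbf U_i^H\mathbf U_i=\mathbf I$ and $\sum_i\pi_i\mathbf U_i\mathbf U_i^H=\boldsymbol\Pi\preceq\mathbf I$.

*Selection of intervals:* Let $p_i$ be the largest integer power of $1/2$ that is at most $\pi_i/(16m)$, so that $p_i\ge q_i/(64m)$. Number the indices so that $p_1\ge p_2\ge\cdots$. Independently, each $i$ proposes a uniformly random dyadic interval of length $p_i$.

Process the proposals in order. For a time $t$, let $\mathbf P_i(t)$ project onto the orthogonal complement of the columns of all $\mathbf U_j$ with $j<i$ and $j\in\mathcal O(t)$. Earlier intervals are dyadic and no shorter, so $\mathbf P_i(t)$ is constant on the proposal of $i$. Accept this proposal as $\mathcal I_i$ if

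$$\mathbf U_i^H\mathbf P_i(t)\mathbf U_i\succeq\mathbf I/2\tag{24}$$

on it, and put $\mathcal I_i=\emptyset$ otherwise. For fixed $t$, given the earlier proposals, index $i$ thus joins $\mathcal O(t)$ with probability $p_i$ if (24) holds and with probability zero otherwise.

*Determinant:* Fix $t$ and omit it from the notation. Successive Schur complements give

$$|\mathbf L_{\mathcal O}|\ge|\boldsymbol\Pi_{\mathcal O}|=\prod_{i\in\mathcal O}|\pi_i\mathbf U_i^H\mathbf P_i\mathbf U_i|\ge\prod_{i\in\mathcal O}(\pi_i/2)^m.$$

Hence $-\ln|\mathbf C_{\mathcal O}|\le\sum_{i\in\mathcal O}(\zeta_i+m\ln2)$. By $\Pr(i\in\mathcal O)\le\pi_i/(16m)$, $\pi_i\le1/2$, and (23),

$$-\mathbb E\ln|\mathbf C_{\mathcal O}|\le\frac\ell{16m}+\frac{|\mathcal D|}{16}\Big(\frac32\ln2+\frac1e\Big)\le\ell+\frac{|\mathcal D|}{10}.$$

This is (14).

*Acceptance probability:* For $z\ge1$, define

$$\boldsymbol\Psi_i=\Big(\mathbf I-4\sum_{j<i}p_j\mathbf U_j\mathbf U_j^H+z\sum_{j<i,\,j\in\mathcal O}\mathbf U_j\mathbf U_j^H\Big)^{-1}.$$

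The subtracted matrix is at most $\mathbf I/(4m)$, so the inverse exists and is uniformly bounded. Also, $\boldsymbol\Psi_i\succeq\mathbf P_i$. Put $\boldsymbol\Delta_i=\boldsymbol\Psi_i\mathbf U_i\mathbf U_i^H\boldsymbol\Psi_i$.

If $i\notin\mathcal O$, the matrix inversion lemma gives $\boldsymbol\Psi_{i+1}\succeq\boldsymbol\Psi_i+4p_i\boldsymbol\Delta_i$. If $i\in\mathcal O$, then (24) implies $\mathbf U_i^H\boldsymbol\Psi_i\mathbf U_i\succeq\mathbf I/2$, and the same lemma gives

$$\boldsymbol\Psi_{i+1}=\boldsymbol\Psi_i-\boldsymbol\Psi_i\mathbf U_i\big((z-4p_i)^{-1}\mathbf I+\mathbf U_i^H\boldsymbol\Psi_i\mathbf U_i\big)^{-1}\mathbf U_i^H\boldsymbol\Psi_i\succeq\boldsymbol\Psi_i-2\boldsymbol\Delta_i.$$

The second case has conditional probability at most $p_i$, and $4p_i(1-p_i)\ge2p_i$. Therefore, $\mathbb E\boldsymbol\Psi_i\succeq\boldsymbol\Psi_1=\mathbf I$ for all $i$. On the other hand,

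$$\boldsymbol\Psi_i\preceq\Big(\big(1-\tfrac1{4m}\big)\mathbf I+z\sum_{j<i,\,j\in\mathcal O}\mathbf U_j\mathbf U_j^H\Big)^{-1}\longrightarrow\big(1-\tfrac1{4m}\big)^{-1}\mathbf P_i\qquad(z\to\infty).$$

Thus $\mathbb E[\mathbf I-\mathbf P_i]\preceq\mathbf I/(4m)$, and $\mathbb E\operatorname{tr}(\mathbf U_i^H(\mathbf I-\mathbf P_i)\mathbf U_i)\le1/4$. If (24) fails, this trace exceeds $1/2$. By Markov's inequality, (24) holds with probability at least $1/2$ at every fixed $t$. The proposal of $i$ is independent of the earlier ones, so it is accepted with probability at least $1/2$. ∎

## Appendix D
## Proof of Theorem 2

*Network:* By Bertrand's postulate, choose a prime $p\in[m^{1/10}/2,m^{1/10}]$. Throughout, $m$ is sufficiently large. Put $J=\lfloor\frac12\log_2p\rfloor$ and $q_j=2^j/p\le p^{-1/2}$ for $j=1,\dots,J$.

A user *type* is a tuple $(j,a,b,c,d)$ with $a,b,c,d\in\mathbb F_p$ and $a\ne0$. There are at most $p^5\le\sqrt m$ types. Take equally many users of each type, with a total $K'\in[m-\sqrt m,m]$, and give all other users zero channels.

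Let $N_P=p$, $N_U=1$, and $\eta_i=P_A=P_P=1$. Index the PB antennas by $s\in\mathbb F_p$, and put $\omega=e^{2\pi\sqrt{-1}/p}$. A user of type $(j,a,b,c,d)$ has the downlink row vector $\mathbf G$ with entries

$$G_s=\chi_s\,\omega^{cs^2+ds},\qquad\chi_s=\mathbb 1\{as+b\in\{1,\dots,2^j\}\}.$$

It reaches only its own BS antenna, with power gain $\gamma_j=e^{1/q_j}/q_j$. Below, $\Pr$ and $\mathbb E$ refer to a uniformly random type.

*A general schedule:* Use $p$ equal phases. In phase $s$, the PB puts all its power on antenna $s$, and the users with $\chi_s=1$ harvest. A user of level $j$ harvests for time $q_j$ and collects energy $q_j$, which it spends in the next frame. Its rate is at least $(1-q_j)\ln(\gamma_jq_j)=1/q_j-1$. Hence

$$C_\Sigma(1)\ge K'(\mathbb E[1/q_j]-1).\tag{25}$$

*Energy available in one interval:* Fix any staggered frame with PB covariance $\lambda\hat{\mathbf Q}(t)$, where $\operatorname{tr}\hat{\mathbf Q}(t)\le1$ and $\lambda\ge1$. Put $n=J^2$. For $k=1,\dots,n$, let $\mathbf W_k$ be the integral of $\hat{\mathbf Q}$ over the circular window $[(k-1)/n,(k+1)/n)$. Every arc of length at most $1/n$ lies in one of these windows. With $\sigma_s=\int_0^1\hat Q_{ss}(t)dt$, we have

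$$\sum_s\sigma_s\le1,\qquad\operatorname{tr}\mathbf W_k\le2/n,\qquad\sum_k(\mathbf W_k)_{ss}^2\le2\sigma_s^2.\tag{26}$$

Define $v=\max\{32,\,(J/q_j)\max_k\mathbf G\mathbf W_k\mathbf G^H\}$. We claim that

$$\Pr(v>u)\le32/u\qquad\text{for }u\ge32.\tag{27}$$

Put $\theta=u/J$, and call $s$ *heavy* for level $j$ if $\sigma_s>\theta q_j$. Given $j$, we have $\mathbb E\chi_s=q_j$ and $\mathbb E[\chi_s\chi_{s'}]\le q_j^2$ for $s\ne s'$. This is because $(as+b,as'+b)$ is uniform over pairs of distinct elements. We split $\mathbf G\mathbf W_k\mathbf G^H$ into three parts.

1) *Heavy diagonal terms:* These vanish for all $k$ unless $\chi_s=1$ for some heavy $s$. The probability of this event is at most

$$\frac1J\sum_s\sum_{j:\,q_j<\sigma_s/\theta}q_j\le\frac2{J\theta}=\frac2u.$$

2) *Other diagonal terms:* Given $j$, their sum has mean at most $2q_j/n\le\theta q_j/4$. Its variance is at most $q_j\sum_s(\mathbf W_k)_{ss}^2$, where $s$ ranges over the indices that are not heavy. By Chebyshev's inequality and (26), this sum exceeds $3\theta q_j/4$ for some $k$ with probability at most

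$$\frac1J\sum_s\sum_{j:\,q_j\ge\sigma_s/\theta}\frac{8\sigma_s^2}{\theta^2q_j}\le\frac{16}{J\theta}=\frac{16}u.$$

3) *Off-diagonal terms:* Since $p$ is odd, the map $(s,s')\mapsto(s^2-s'^2,s-s')$ is injective on pairs with $s\ne s'$. The off-diagonal terms are therefore orthogonal under the average over $(c,d)$. Given $j$, their sum has second moment at most $q_j^2\|\mathbf W_k\|_F^2\le4q_j^2/n^2$. It exceeds $\theta q_j/4$ for some $k$ with probability at most $64/(n\theta^2)=64/u^2$.

Adding these probabilities gives $18/u+64/u^2\le32/u$, which proves (27). Integrating this tail bound gives

$$\mathbb E\ln v\le\ln(32e).\tag{28}$$

*Rates:* Consider a user of level $j$ that harvests for time $\tau$ and collects energy $\lambda E$. By concavity, its rate is at most $(1-\tau)\ln(1+\lambda\gamma_jE/(1-\tau))$. For fixed $E$, this expression is nonincreasing in $\tau$.

If $\tau\le1/n$, then $E\le q_jv/J$. Since $e^{1/q_j}\ge J$, the rate is at most

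$$1/q_j+\ln(2\lambda v/J).\tag{29}$$

If $\tau>1/n$, we use $E\le\|\mathbf G\|^2=q_jp$. The rate is then at most

$$(1-1/n)\ln(3\lambda p\,e^{1/q_j})\le1/q_j-\sqrt p/J^2+\ln(3\lambda p).$$

For large $p$, we have $\sqrt p/J^2\ge\ln(3pJ/64)$. Since $v\ge32$, the bound (29) holds in this case as well.

The uplinks are orthogonal, so the sum rate is the sum of the individual rates. By (25), (28), and (29),

$$C_\Sigma(1)-R_\Sigma(\lambda)\ge K'\ln\frac J{64e^2\lambda}.$$

For large $m$, $J\ge(\ln m)/20$. Since $1280e^2<10^4$, this proves (17) with $c_0=10^{-4}$. ∎
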